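# A Short Proof of the Greedy Characterization of $\mathcal H$-Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faigle and Fujishige showed that an $\mathcal H$-independence system on a finite set is an $\mathcal H$-matroid exactly when every run of the greedy algorithm is optimal for every weight function whose level sets belong to $\mathcal H$. We prove this theorem by one induction on the steps of the algorithm, without decomposing or modifying the weight function. The argument adapts the classical termwise comparison for matroids by taking the augmenting element from a level set instead of a competing solution. The inequality obtained also yields the termwise optimality of the greedy solution and the base chain property of $\mathcal H$-matroids.

## 1 Introduction

By the work of Rado [7], Gale [5] and Edmonds [1], matroids are the hereditary set systems on which the greedy algorithm maximizes every linear function. Analogous results hold for suitably monotone weights on partially ordered sets [2, 4] and on convex geometries [8]. Faigle and Fujishige [3] placed such results in a common model. Their feasible sets need not be closed under taking subsets, and the admissible weights are those with level sets in an arbitrary prescribed family $\mathcal H$. The main theorem of [3] identifies the systems on which the greedy algorithm succeeds as the *$\mathcal H$-matroids*.

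The only earlier proof of the full theorem known to us is the original one, which uses the level set technique familiar from [1]. It expands the weight function in the characteristic functions of its level sets and passes to a non-negative truncation. It then follows the algorithm through a chain of bases and expresses the value of the output in terms of ranks. Finally, it proves optimality for the truncation and transfers the conclusion to the given weights. The present note replaces these steps by a single observation: *the level set of the $k$th heaviest element of any feasible set has rank at least $k$, so the algorithm cannot get stuck in it after $k-1$ steps.*

Comparing the $k$th greedy choice with the $k$th heaviest element of a competitor is a classical idea. The inequality is Gale's [5], and its proof by augmentation can be found in Oxley [6, Section 1.8] for matroids and in Ferrari [4, Theorem 2.1] for poset matroids. These are the arguments closest to ours. They rely on the facts that the $k$ heaviest elements of the competitor form a feasible set and that one of them augments the greedy set. Both facts fail for $\mathcal H$-matroids (Example 3.1). Our contribution is to note that neither is needed if one augments within the level set. The same induction step then shows that the algorithm does not stop early, so the two cardinalities need no separate comparison.

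Section 2 collects the definitions. Section 3 gives the proof and derives two further theorems of [3] from it. No earlier result is used.

## 2 Independence Systems

The terminology is that of [3]. We fix a finite set $E$ and a family $\mathcal H$ of subsets of $E$ that contains $\emptyset$ and $E$.

### 2.1 Bases and Rank

A non-empty family $\mathcal F\subseteq 2^E$ is *constructible* if

(C) every non-empty $F\in\mathcal F$ has an element $e$ with $F\setminus e\in\mathcal F$.

Thus $\emptyset\in\mathcal F$, and each member of $\mathcal F$ can be reached from $\emptyset$ by adding one element at a time without leaving $\mathcal F$. For $S\subseteq E$, put

$$\mathcal F(S)=\{F\in\mathcal F\mid F\subseteq S\},\qquad \rho(S)=\max_{F\in\mathcal F}|F\cap S|.$$

A set $B\in\mathcal F(S)$ is a *basis* of $\mathcal F(S)$ if no $e\in S\setminus B$ satisfies $B\cup e\in\mathcal F$.

### 2.2 $\mathcal H$-Matroids

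A constructible family $\mathcal F$ is an *$\mathcal H$-independence system* if

(I) for each $H\in\mathcal H$, some member of $\mathcal F(H)$ has $\rho(H)$ elements.

The pair $(E,\mathcal F)$ is an *$\mathcal H$-matroid* if, in addition,

(M) for each $H\in\mathcal H$, every basis of $\mathcal F(H)$ has $\rho(H)$ elements.

Since $\mathcal F(H)$ always has a basis, (M) implies (I). So we need not assume (I) below. We shall apply (M) in its contrapositive form: a member of $\mathcal F(H)$ with fewer than $\rho(H)$ elements can be extended by an element of $H$. For hereditary families, this is Sano's $\mathcal H$-extension property [9].

## 3 Linear Optimization

Given $w:E\to\mathbb R$, we wish to maximize $w(F)=\sum_{e\in F}w(e)$ over $F\in\mathcal F$. The function $w$ is *$\mathcal H$-feasible* if

$$W(\alpha)=\{e\in E\mid w(e)\ge\alpha\}\in\mathcal H\quad\text{for every }\alpha\in\mathbb R.$$

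Ties, zeros and negative weights are allowed.

### 3.1 The Greedy Algorithm

The algorithm proceeds as follows.

- START with $G=\emptyset$.
- WHILE some $e\in E\setminus G$ satisfies $w(e)>0$ and $G\cup e\in\mathcal F$, add a heaviest such element to $G$.
- RETURN $G$.

A *run* is an execution with an arbitrary resolution of ties. The following is Theorem 3.1 of [3].

**Theorem 3.1** *Let $\mathcal F$ be constructible. Then $(E,\mathcal F)$ is an $\mathcal H$-matroid if and only if, for every $\mathcal H$-feasible $w$, every run of the greedy algorithm returns a member of $\mathcal F$ of maximum weight.*

*Proof.* For the necessity of (M) we use the same test function as [3]. Let $B$ be a basis of $\mathcal F(H)$, where $H\in\mathcal H$. The characteristic function $w$ of $H$ is $\mathcal H$-feasible, and by (C) some run builds up $B$ and stops there. If this run is optimal, then $|B|=w(B)=\max_{F\in\mathcal F}|F\cap H|=\rho(H)$.

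Conversely, assume (M) and let $w$ be $\mathcal H$-feasible. Let a run choose $g_1,\dots,g_m$, in this order, and return $G$. Take any $F\in\mathcal F$ and list its elements of positive weight as $f_1,\dots,f_n$ with $w(f_1)\ge\dots\ge w(f_n)$. We show by induction on $k=1,\dots,n$ that

$$g_k\text{ exists and }\ w(g_k)\ge w(f_k). \tag{1}$$

If (1) holds for all smaller indices, the level set $H=W(w(f_k))\in\mathcal H$ contains $g_1,\dots,g_{k-1}$ as well as $f_1,\dots,f_k$. So $\{g_1,\dots,g_{k-1}\}\in\mathcal F(H)$ has fewer than $|F\cap H|\le\rho(H)$ elements, and by (M) it can be extended by some $e\in H$. Since $w(e)\ge w(f_k)>0$, the algorithm makes a $k$th choice, and $w(g_k)\ge w(e)\ge w(f_k)$. This proves (1). As all $g_k$ have positive weight,

$$w(F)\le\sum_{k=1}^n w(f_k)\le\sum_{k=1}^n w(g_k)\le w(G).$$

$\diamond$

Inequality (1) already contains the termwise optimality stated in [3, Theorem 3.2].

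**Corollary 3.1** *Let $(E,\mathcal F)$ be an $\mathcal H$-matroid, let $w$ be positive and $\mathcal H$-feasible, and let $G$ be returned by a run. For every basis $B$ of $\mathcal F$ and every $k\le\rho(E)$, the $k$th largest weight in $G$ is at least the $k$th largest weight in $B$.*

*Proof.* Apply (1) with $F=B$, so that $n=\rho(E)$. Each of $g_1,\dots,g_k$ weighs at least $w(f_k)$.

$\diamond$

The next example shows why the augmenting element has to be sought outside the competitor.

**Example 3.1** *Let $E=\{a,b,c,d\}$ and*

$$\mathcal F=\{\emptyset,\{a\},\{c\},\{a,b\},\{c,d\}\},\qquad \mathcal H=\{\emptyset,\{a,d\},E\}.$$

*The bases of $\mathcal F$ are $\{a,b\}$ and $\{c,d\}$. The only basis of $\mathcal F(\{a,d\})$ is $\{a\}$, and $\rho(\{a,d\})=1$. Hence $(E,\mathcal F)$ is an $\mathcal H$-matroid.*

*For the $\mathcal H$-feasible weights $w(a)=w(d)=2$ and $w(b)=w(c)=1$, the algorithm chooses $g_1=a$ and $g_2=b$. The competitor $F=\{c,d\}$ has $f_1=d$ and $f_2=c$. The set $\{f_1\}$ is not in $\mathcal F$, and no element of $F$ extends $\{g_1\}$. Nor can $g_1$ be brought into the optimal basis $F$ by a single exchange, as in the other standard proof for matroids* (*cf.* [10, Theorem 40.1]). *At $k=2$, our proof takes $H=E$ and finds $e=b\notin F$.*

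**Remark.** *In Theorem* 3.1, *"basis" cannot be replaced by "inclusion-wise maximal member", and "every run" cannot be replaced by a fixed tie-breaking rule. Take $E=\{a,b,c\}$, $\mathcal H=\{\emptyset,E\}$ and $\mathcal F=\{\emptyset,\{a\},\{b\},\{b,c\},E\}$. The only maximal member is $E$, yet for $w\equiv1$ a run may stop at the basis $\{a\}$. A rule that prefers $b$ to $a$ is optimal for all $\mathcal H$-feasible (that is, constant) weights, although* (M) *fails.*

### 3.2 The Base Chain Property

In view of Theorem 3.1, the following statement is equivalent to [3, Theorem 3.3]. With (1) at hand, it requires no perturbation of the weights.

**Corollary 3.2** *Let $(E,\mathcal F)$ be an $\mathcal H$-matroid and $H_1\subset\dots\subset H_r$ a chain in $\mathcal H$. Then some basis $G$ of $\mathcal F$ satisfies $|G\cap H_i|=\rho(H_i)$ for $i=1,\dots,r$.*

*Proof.* Put $w(e)=1+|\{i\mid e\in H_i\}|$. The level sets of $w$ are $\emptyset$, $E$ and the $H_i$, so $w$ is $\mathcal H$-feasible. Since $w$ is positive, any run returns a basis $G$.

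Fix $i$, put $k=\rho(H_i)$ and choose $F\in\mathcal F$ with $|F\cap H_i|=k$. Because $H_i$ is a level set, it contains $f_1,\dots,f_k$ and therefore, by (1), also $g_1,\dots,g_k$. Thus $|G\cap H_i|\ge\rho(H_i)$. The reverse inequality holds by the definition of $\rho$.

$\diamond$
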